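\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\post}{\mathit{post}^*}
\newcommand{\pre}{\mathit{pre}^*}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\conf}[1]{\langle #1\rangle}

\title{Reachability in Pushdown Systems with an Upper Stack: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pushdown Systems with an Upper Stack: A Simpler Proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A pushdown system with an upper stack (UPDS) keeps popped symbols in memory
until later pushes overwrite them. Pommellet, Diaz and Touili showed that the
sets $\post$ and $\pre$ of a regular set of configurations need not be
regular, while $\post$ of such a set is effectively context-sensitive and has
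a decidable membership problem. We give a simpler, self-contained proof of
this result. One scheme of four context-sensitive productions simulates every
kind of transition, and its correctness is checked on three words. The proof
uses no reduction to a single initial configuration and no normal form theorem
for grammars. All the non-regularity claims follow from one system with one
state and four rules.

\keywords{pushdown systems, reachability analysis, upper stack,
context-sensitive grammars}
\end{abstract}

\section{Introduction}

When a processor pops its call stack, it moves the stack pointer and erases
nothing. The popped value stays in memory, where assembly code can still read
it, until a push overwrites it. An ordinary pushdown system forgets this
value. To account for it, Pommellet, Diaz and Touili~\cite{PDT} introduced
\emph{pushdown systems with an upper stack} (UPDSs), in which popped symbols
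are collected on a second, write-only stack.

Their main result describes the reachability sets of this model. We prove it
again in full:
\begin{itemize}
\item the successors of a regular set of configurations need not form a
regular set, even after projection on the upper stack, and neither need its
predecessors \cite[Theorems 6 and 9]{PDT};
\item for every UPDS and every regular set of configurations, one can compute a
context-sensitive grammar for the set of successors, and decide whether a
given configuration belongs to that set \cite[Theorems 15 and 16]{PDT}.
\end{itemize}
The regular approximations that are also developed in~\cite{PDT} are separate
results, which we do not revisit.

The grammar is the central part. A context-sensitive production rewrites only
one symbol, whereas a transition may change three. A transition must therefore
be split into several productions, and one must show that a half-finished
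transition cannot be misused. The proof in~\cite{PDT} first builds an auxiliary
UPDS with a single initial configuration. It then treats switches, pops and
pushes by three different constructions, with twelve production schemes in all.

Our argument rests on one observation: with the control state written between
the two stacks, every transition changes only the state and its two
neighbours. We replace the state by a marker, rewrite the neighbours, and
replace the marker last. A new state written in the meantime is next to the
marker, and so cannot start another transition. This handles all transitions at
once. The initial set is generated directly from its automata, so the
auxiliary UPDS disappears as well.

\smallskip
\noindent{\bf Paper outline.}
Section~\ref{sec:def} recalls the model. Section~\ref{sec:reach} contains the
proofs; its last subsection, on the grammar, is independent of the first two.
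Section~\ref{sec:rel} compares them with earlier work, and
Section~\ref{sec:con} concludes.

\section{Pushdown systems with an upper stack}\label{sec:def}

\begin{definition}[Pommellet et al.~\cite{PDT}]
A \emph{UPDS} $\cP=(P,\Gamma,\Delta)$ consists of finite sets $P$ of states,
$\Gamma$ of stack letters, and $\Delta$ of rules $(p,\gamma)\to(q,w)$, where
$p,q\in P$, $\gamma\in\Gamma$ and
$w\in\{\varepsilon\}\cup\Gamma\cup\Gamma^2$.
\end{definition}

A \emph{configuration} $\conf{p,u,v}$ has a state $p$, an \emph{upper stack}
$u\in\Gamma^*$ and a \emph{lower stack} $v\in\Gamma^*$. The stack pointer lies
between the end of $u$ and the beginning of $v$. Let $u^-$ be $u$ without its
last letter, with $\varepsilon^-=\varepsilon$. The rules act as follows.
\begin{description}
\item[Switch rules:] $(p,\gamma)\to(q,\gamma')$ takes $\conf{p,u,\gamma v}$ to
$\conf{q,u,\gamma' v}$.
\item[Pop rules:] $(p,\gamma)\to(q,\varepsilon)$ takes $\conf{p,u,\gamma v}$ to
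$\conf{q,u\gamma,v}$.
\item[Push rules:] $(p,\gamma)\to(q,\gamma'\gamma'')$ takes
$\conf{p,u,\gamma v}$ to $\conf{q,u^-,\gamma'\gamma'' v}$.
\end{description}
We write $c\Rightarrow c'$ if zero or more such steps lead from $c$ to $c'$.
For a set $\cC$ of configurations, put
\[
\post(\cC)=\{c' \mid \exists c\in\cC,\ c\Rightarrow c'\},\qquad
\pre(\cC)=\{c \mid \exists c'\in\cC,\ c\Rightarrow c'\}.
\]

Let $\bar\Gamma$ be a disjoint copy of $\Gamma$. The set $\cC$ is
\emph{regular} if, for each $p\in P$, some finite automaton $\cA_p$ accepts
$\{\bar u v\mid\conf{p,u,v}\in\cC\}$. Regular sets are always given by such
automata. The set $\post_{up}(\cC)$ consists of the pairs $\conf{p,u}$ such
that $\conf{p,u,v}\in\post(\cC)$ for some $v$. It is regular if, for each $p$,
these words $u$ form a regular language. Finally, $|w|_x$ counts the
occurrences of the letter $x$ in $w$.

\section{Reachability properties}\label{sec:reach}

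\subsection{$\post$ is not regular}

Let $\cP_0$ have one state $p$, the letters $a,b,\#$, and the four rules
\[
(p,a)\to(p,ab),\qquad\qquad (p,x)\to(p,\varepsilon)\quad\text{for }
x\in\{a,b,\#\}.
\]
We omit the state from its configurations.

\begin{lemma}\label{lem:ex}
In $\cP_0$:
\begin{enumerate}
\item[(i)] $\conf{ub^k,av}\Rightarrow\conf{uab^k,v}$ for all words $u,v$ and
all $k\ge0$;
\item[(ii)] no step decreases the \emph{balance} $|uv|_b-|uv|_a$ of a
configuration $\conf{u,v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), push $k$ times to reach $\conf{u,ab^kv}$, then pop $k+1$ times. For
(ii), a pop leaves $uv$ unchanged, and a push adds one $b$ and deletes at most
one letter.\qed
\end{proof}

We use the following immediate consequence of the pumping lemma, for letters
$x\ne y$ and a word $z$.
\begin{itemize}
\item[$(*)$] A language that contains $x^ny^nz$ for every $n$, and no
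$x^my^nz$ with $m>n$, is not regular.
\end{itemize}

Let $\cC=\{\conf{\varepsilon,(ab)^n\#}\mid n\ge0\}$. Lemma~\ref{lem:ex}(i) and
one pop give $\conf{a^ib^i,abv}\Rightarrow\conf{a^{i+1}b^{i+1},v}$. Doing this
$n$ times and popping $\#$ shows that
$\conf{a^nb^n\#,\varepsilon}\in\post(\cC)$.

Conversely, suppose that $\conf{a^mb^n\#,v}\in\post(\cC)$. No rule writes $\#$,
and $\#$ stays at the bottom of the lower stack until it is popped, so
$v=\varepsilon$. The balance is $0$ on $\cC$, so $m\le n$ by
Lemma~\ref{lem:ex}(ii). Thus $(*)$ applies to both $\post(\cC)$ and
$\post_{up}(\cC)$.

\begin{theorem}\label{thm:post}
For the UPDS $\cP_0$ and the regular set $\cC$, the sets $\post(\cC)$ and
$\post_{up}(\cC)$ are both non-regular.
\end{theorem}

\subsection{$\pre$ is not regular}

We keep $\cP_0$ and take $\cC'=\{\conf{(ab)^n,\varepsilon}\mid n\ge0\}$. For
$k\ge1$, Lemma~\ref{lem:ex}(i) gives
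$\conf{(ab)^ib^k,av}\Rightarrow\conf{(ab)^{i+1}b^{k-1},v}$. Hence
$\conf{b^n,a^n}\in\pre(\cC')$ for every $n$. If $m>n$, then $\conf{b^m,a^n}$
has positive balance and cannot reach $\cC'$, where the balance is $0$. Again
$(*)$ applies.

\begin{theorem}\label{thm:pre}
For the UPDS $\cP_0$ and the regular set $\cC'$, the set $\pre(\cC')$ is
non-regular.
\end{theorem}

\subsection{$\post$ is context-sensitive}

Now let $\cP=(P,\Gamma,\Delta)$ be any UPDS and $\cC$ any regular set of
configurations. We use the same strict definition as~\cite{PDT}.

\begin{definition}
A grammar is \emph{context-sensitive} if all its productions have the form
$\alpha A\beta\to\alpha\eta\beta$, where $A$ is a nonterminal, $\alpha$ and
$\beta$ are words, and $\eta$ is a nonempty word.
\end{definition}

Let $\Sigma$ be the disjoint union of $P$, $\Gamma$ and $\{\top,\bot\}$. The
\emph{code} of $c=\conf{p,u,v}$ is the word $[c]=\top u\,p\,v\bot$. On codes,
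the steps of $\cP$ are exactly the replacements of a factor $x\,p\,\gamma$ by
$y\,w\,z$ listed below. We call these finitely many replacements \emph{moves}.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}c@{\quad}c@{\quad}c}
\text{rule of }\Delta & \text{left neighbour} & y & w & z\\ \hline
(p,\gamma)\to(q,\gamma') & x\in\Gamma\cup\{\top\} & x & q & \gamma'\\
(p,\gamma)\to(q,\varepsilon) & x\in\Gamma\cup\{\top\} & x & \gamma & q\\
(p,\gamma)\to(q,\gamma'\gamma'') & x\in\Gamma & q & \gamma' & \gamma''\\
(p,\gamma)\to(q,\gamma'\gamma'') & x=\top & \top & q\gamma' & \gamma''
\end{array}
\]
In every move, $y$ and $z$ are single symbols and $w$ is nonempty.

We treat the symbols of $\Sigma$ as nonterminals. For each move, we take a new
nonterminal $\rho$, its \emph{marker}, and the four productions given by the
four arrows of
\begin{equation}\tag{M}
x\,p\,\gamma\;\to\;x\,\rho\,\gamma\;\to\;y\,\rho\,\gamma\;\to\;
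y\,\rho\,z\;\to\;y\,w\,z .
\end{equation}
Each arrow replaces one symbol by a nonempty word, so these productions are
context-sensitive. We call the first of the four an \emph{opening} production.

\begin{lemma}\label{lem:main}
The words of $\Sigma^*$ derivable from $[c]$ by the productions \textup{(M)}
are exactly the codes $[c']$ with $c\Rightarrow c'$.
\end{lemma}

\begin{proof}
The chain (M) carries out its move, so all these codes are derivable.

Conversely, only an opening production applies to a code. It turns the code
$\alpha\,xp\gamma\,\beta$ into the first of the three words
\[
\alpha\,x\rho\gamma\,\beta,\qquad
\alpha\,y\rho\gamma\,\beta,\qquad
\alpha\,y\rho z\,\beta,
\]
where $\alpha$ and $\beta$ contain no state and no marker. In these words, any
state is next to $\rho$. An opening production needs a state with both
neighbours in $\Sigma$, so none applies. Every other production has its own
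marker in the middle of its left side. It can therefore apply only if it is one
of the last three productions of $\rho$, used at the displayed position. The
result is then one of the three words again, or $\alpha\,ywz\,\beta$.

So the next word of $\Sigma^*$ in the derivation is $\alpha\,ywz\,\beta$, the
code obtained by one step of $\cP$. Induction on the length of the derivation
completes the proof.\qed
\end{proof}

It remains to generate the initial codes and to pass to terminals. Take the
automata $\cA_p$ for $\cC$ with disjoint state sets and no
$\varepsilon$-transitions. Add a start symbol $S$, nonterminals $U_s$ and $V_s$
for each state $s$ of each $\cA_p$, and the right-linear productions
\begin{equation}\tag{I}
\begin{gathered}
S\to\top U_s\ \ (s\text{ initial}),\qquad
U_s\to pV_s\ \ (s\text{ in }\cA_p),\qquad
V_s\to\bot\ \ (s\text{ final}),\\
U_s\to xU_t\ \ (s\xrightarrow{\bar x}t),\qquad
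V_s\to xV_t\ \ (s\xrightarrow{x}t),
\end{gathered}
\end{equation}
where $x\in\Gamma$. They follow an accepting path for $\bar uv$ in $\cA_p$ and
insert $p$ between $u$ and $v$. The words of $\Sigma^*$ they derive from $S$
are thus the codes of the configurations in $\cC$. Finally, for each
$\sigma\in\Sigma$, add a terminal $\underline\sigma$ and the production
\begin{equation}\tag{F}
\sigma\to\underline\sigma .
\end{equation}
Let $\cG$ be the context-sensitive grammar with the productions (I), (M) and
(F).

\begin{lemma}\label{lem:lang}
The grammar $\cG$ generates exactly the underlined codes of the configurations
in $\post(\cC)$.
\end{lemma}

\begin{proof}
Two consecutive derivation steps can be exchanged if the left side used by the
second does not overlap the right side produced by the first. This holds when
the first is an (F) step, since no left side contains a terminal. It also holds
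when an (M) step is followed by an (I) step, since $S$, $U_s$ and $V_s$ do not
occur in (M). Hence every derivation of a terminal word can be reordered to use
(I), then (M), then (F).

Only (I) can remove $S$, $U_s$ and $V_s$, so the first stage ends in a code
$[c]$ with $c\in\cC$. Since (F) rewrites only symbols of $\Sigma$, the second
stage ends in $\Sigma^*$. By Lemma~\ref{lem:main}, it ends in a code $[c']$
with $c\Rightarrow c'$, which the third stage underlines. Conversely, every
such pair $c,c'$ is realized by these three stages.\qed
\end{proof}

Exchanging the names $\sigma$ and $\underline\sigma$ gives the main theorem.

\begin{theorem}\label{thm:cs}
From any UPDS and any regular set $\cC$ of its configurations, one can compute
a context-sensitive grammar whose language is
\[
\{\top u\,p\,v\bot\mid\conf{p,u,v}\in\post(\cC)\}.
\]
\end{theorem}

Decidability does not even need the grammar. No move shortens a code, so a run
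ending in $c$ visits only configurations whose codes are no longer than $[c]$.
There are finitely many of them. We list them, mark those in $\cC$, and search
the resulting finite graph for a path from a marked configuration to $c$.

\begin{theorem}\label{thm:dec}
There is an algorithm that takes a UPDS, a regular set $\cC$ and a
configuration $c$, and decides whether $c\in\post(\cC)$.
\end{theorem}

\section{Related work}\label{sec:rel}

For ordinary pushdown systems, $\pre$ and $\post$ preserve regularity, as shown
by the automata constructions of Bouajjani et al.~\cite{BEM} and Esparza et
al.~\cite{EHRS}.

The closest work is that of Pommellet et al.~\cite{PDT}. The model, the
theorems, the code $\top upv\bot$, the use of rule names as temporary
nonterminals, and the remark that codes never shrink all come from there. What
changes here is that one marker stays in the middle of the rewritten factor
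until the move is complete, for every kind of rule. This replaces their three
constructions by the single chain (M). It also gives a short proof of
soundness, which in~\cite[Lemma 14]{PDT} rests on an informal remark about the
order of the productions. Their reduction to one initial
configuration~\cite[Theorem 10]{PDT} is not needed.

The system $\cP_0$ is pared down from the first example of~\cite{PDT}, which
already carries an $a$ across a block of $b$'s and compares letter counts. That
example has two states and six rules, and a second system is used there for
$\pre$. Here one system and one invariant serve for both.

Rewriting a factor one symbol at a time under the control of fresh nonterminals
is a classical device, due to Chomsky~\cite{Cho59,Cho63}; see also
R\'ev\'esz~\cite{Rev}. Since moves never shorten a word, Theorem~\ref{thm:cs}
could also be obtained by quoting the equivalence of context-sensitive grammars
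with noncontracting grammars~\cite{Cho63}, or with linear bounded automata, due
to Kuroda~\cite{Kur}. That would leave the construction of the productions to
the quoted theorem. The general conversion of a noncontracting grammar has to
handle rules of any length, and several unfinished rule applications in the
same word. Neither occurs in Lemma~\ref{lem:main}, and our proof uses none of
these theorems.

\section{Conclusion}\label{sec:con}

The reachability theorem of Pommellet, Diaz and Touili follows from two short
lemmas. Lemma~\ref{lem:ex} gives the non-regularity of $\post$, $\post_{up}$
and $\pre$ for one four-rule system. Lemma~\ref{lem:main} turns the steps of
any UPDS into context-sensitive productions.

The second lemma uses only the shape of the moves and the fact that they take
codes to codes. It never uses that the upper stack is write-only.
Theorems~\ref{thm:cs} and~\ref{thm:dec} therefore remain true if we add moves
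such as $x\,p\,\gamma\mapsto q\,x\,\gamma$, with $x,\gamma\in\Gamma$, which
shift the stack pointer back over a previously popped symbol.

\end{document}
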